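\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Leb}{\mathrm{Leb}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{An Elementary Proof of Asymptotic Normality for Panel Count Regression with Time-varying Covariates, under Amended Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Guo, Li, Tu and Sun state that, in the proportional rates model for panel count data, the Poisson likelihood estimator of the regression parameter is asymptotically normal whatever the dependence within subjects, and is efficient for Poisson data. We give a short proof of both conclusions under amended conditions. Bernstein's inequality, applied after a random rounding of the baseline function, replaces the entropy and Donsker arguments. The sign of the likelihood gradient replaces the infinite-dimensional estimating equations. Some amendment is unavoidable: the printed conditions contradict each other, and the statement is false once the contradiction is removed. For left-continuous covariates with uniformly bounded values and variation, we add two conditions. The first controls where the covariates vary, uniformly over examination schedules, and keeps them constant until examinations can begin. The second is that the least favorable direction, which appears in the stated covariance, exists and is bounded. Counterexamples show that neither condition can be deleted.
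\end{abstract}

\section{Introduction}\label{sec:intro}

When the subjects of a recurrent event study are examined only from time to time, the data show how many events took place between successive examinations but not when they took place. Let $N(t)$ count a subject's events up to time $t$, and let $X(t)\in\mathbb{R}^p$ be a covariate process. A standard regression model for such panel count data is the proportional rates model \cite{Lin2000},
\begin{equation}\label{eq:rate}
E\{dN(t)\mid X\}=e^{\beta^\top X(t)}\,d\Lambda(t),
\end{equation}
where $\Lambda$ is an unknown nondecreasing function. The model leaves the dependence between a subject's counts unspecified. One may still estimate $(\beta,\Lambda)$ by maximizing the likelihood of a Poisson process, and ask whether inference on $\beta$ remains valid.

Wellner and Zhang \cite{WZ2007} studied this question for time-invariant covariates. Zeng and Lin \cite{ZL2021} allowed time-varying covariates in correctly specified Poisson models with random effects. The closest work is that of Sun, Guo, Li, Tu and Sun \cite{Sun2024}. Their main result, Theorem~3.3, asserts asymptotic normality with a sandwich covariance under \eqref{eq:rate}, and efficiency in the Poisson case. Its proof, the only one we know of, has three stages. Consistency comes from Helly's theorem and a one-sided Glivenko--Cantelli theorem. A rate comes from bracketing entropy in the Bernstein norm. Normality then comes from five conditions on a function-indexed estimating equation, which call for further entropy and Donsker arguments.

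This paper gives a proof whose only probabilistic tools are the inequalities of Markov and Bernstein and the central limit theorem. It makes three contributions.

(i) We obtain all the uniform deviation bounds from one lemma. A monotone function is the average of its random roundings, and there are few enough roundings for a union bound. The device is a variant of Maurey's empirical method \cite{Pisier1981}, which is familiar in convex aggregation \cite{Lecue2013}.

(ii) We show that the efficient score equation nearly holds by using the sign of the likelihood gradient. The gradient is nonpositive in every nonnegative direction and nearly zero in the direction of the true baseline, so it is nearly zero in every direction dominated by the true baseline. The idea of exploiting an interior true parameter when the estimator lies on the boundary is due to Nickl \cite{Nickl2007}, and was used for the Grenander estimator by S\"ohl \cite{Sohl2015}. We apply it to a linearized residual, so we need no lower bound on the fitted means.

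(iii) We show that the theorem of \cite{Sun2024} has to be amended. Its printed conditions cannot all hold, and after the conflict is removed the conclusion can fail in two ways. What we prove is therefore not the printed statement. We obtain its whole conclusion, for the same estimator, after reading its bounds on the covariates as uniform, dropping several of its conditions, and adding two. These are a condition on where the covariates vary, and the existence of a bounded least favorable direction. Neither can be deleted, although we do not claim that they are the weakest possible.

Section~\ref{sec:est} defines the estimator. Section~\ref{sec:theory} states the conditions and results, and Section~\ref{sec:disc} closes with some remarks. Appendix~\ref{app:proof} proves the theorem. Appendix~\ref{app:counter} contains the counterexamples, which that proof does not use.

\section{Estimation Methodology}\label{sec:est}

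We observe $n$ independent and identically distributed subjects. A subject is examined at $J\ge1$ times $T_1<\dots<T_J\le\tau$. Put $T_0=0$, $I_j=(T_{j-1},T_j]$, $Y_j=N(T_j)-N(T_{j-1})$ and $Z=(J,T_1,\dots,T_J,X)$. Let $\cF$ be the set of nondecreasing right-continuous functions on $[0,\tau]$ that vanish at $0$. For $\theta=(\beta,\Lambda)$ with $\Lambda\in\cF$, define
\[
m_{\theta,j}=\int_{I_j}e^{\beta^\top X}\,d\Lambda,\qquad
\dot m_{\theta,j}=\int_{I_j}X\,e^{\beta^\top X}\,d\Lambda .
\]
We write $m_0$ and $\dot m_0$ for the values at the true parameter $\theta_0=(\beta_0,\Lambda_0)$. As in \cite{Sun2024,WZ2007}, the examination times are noninformative, and we use model \eqref{eq:rate} in the form
\begin{equation}\label{eq:model}
E(Y_j\mid Z)=m_{0,j}.
\end{equation}

We usually drop the index $j$. For a quantity $f$ attached to each examination interval, write
\[
\Pn f=\frac1n\sum_{i=1}^n\sum_{j=1}^{J_i}f_{ij},\qquad \PP f=E\sum_{j=1}^Jf_j,\qquad \|f\|^2=\PP|f|^2 .
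\]
Estimated parameters are held fixed under $\PP$. Let $t_1<\dots<t_K$ be the distinct examination times in the sample, and let $\cF_n\subset\cF$ consist of the step functions that jump only at these times. Given a compact set $\cB\subset\mathbb{R}^p$, the estimator $\hat\theta=(\hat\beta,\hat\Lambda)$ is any measurable maximizer over $\cB\times\cF_n$ of
\[
\ell_n(\theta)=\Pn(Y\log m_\theta-m_\theta),\qquad\text{with }0\log0=0 .
\]
For bounded covariates a maximizer exists, because $\ell_n$ is upper semicontinuous and tends to $-\infty$ as the largest jump of $\Lambda$ grows.

\section{Asymptotic Theory}\label{sec:theory}

Let $\mu_X$ be the law of the path $X$. Let $\nu(\cdot)=E\sum_j1\{(T_j,X)\in\cdot\}$, and let $\mu$ be the time marginal of $\nu$. Write $\Leb$ for Lebesgue measure on the interval $[\tau_0,\tau]$ introduced below. For a left-continuous path $x$ of bounded variation, $|dx|$ is the measure that assigns to $[s,t)$ the variation of $x$ on $[s,t]$. The following conditions come from \cite{Sun2024}.

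\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The point $\beta_0$ is interior to $\cB$. All examinations fall in $[\tau_0,\tau]$, where $0<\tau_0<\tau$. On this interval $\Lambda_0$ is positive and has a continuous positive derivative.
\item\label{A2} The paths of $X$ are left-continuous, and their values and total variation on $[0,\tau]$ are bounded by a constant.
\item\label{A3} There is an $s_0>0$ such that $T_j-T_{j-1}\ge s_0$ for all $j$.
\item\label{A4} We have $\mu\times\mu_X\ll\nu$, and $\mu\ge c_1\Leb$ for some $c_1>0$.
\item\label{A5} If $b^\top x(t)=a(t)$ for $\nu$-almost all $(t,x)$ and some function $a$, then $b=0$.
\item\label{A6} $Ee^{c_0N(\tau)}<\infty$ for some $c_0>0$.
\end{enumerate}
We add two more.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} There is a measure $\gamma$, concentrated on $(\tau_0,\tau)$, such that $\int(t-\tau_0)^{-2/3}d\gamma(t)<\infty$ and, for every Borel set $S\subset[0,\tau)$,
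\[
E\{|dX|(S)\mid J,T_1,\dots,T_J\}\le\gamma(S)\quad\text{almost surely.}
\]
\item\label{B2} There is a bounded measurable $\bar x:[0,\tau]\to\mathbb{R}^p$ such that $u_j=\int_{I_j}(X-\bar x)e^{\beta_0^\top X}d\Lambda_0$ satisfies
\begin{equation}\label{eq:normal}
\PP\Big\{\frac{u}{m_0}\int_Ih\,e^{\beta_0^\top X}d\Lambda_0\Big\}=0\quad\text{for every $h$ of bounded variation.}
\end{equation}
\end{enumerate}

Conditions (C1)--(C10) of \cite{Sun2024} cannot be taken literally. Their (C3) gives $\mu$ an atom at $\tau$, whereas (C9) makes $\mu$ absolutely continuous. Their (C7) asks a nonnegative variable to have a negative mean, where a finite mean is evidently intended. We use neither of the two conflicting clauses, so both ways of resolving the conflict are covered. We also dispense with (C7) and with the covariance inequality (C10). Condition \ref{A2} is their (C2), stated on $[0,\tau]$, with the usual left-continuous convention and with the bounds read as uniform.

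Condition \ref{B1} makes $X$ constant on $[0,\tau_0]$ and continuous at $\tau_0$. A restriction there is needed because $\hat\Lambda$ cannot put mass before $\tau_0$. The condition holds, under any dependence between covariates and examinations, if $X$ is constant up to $\tau_0$ and uniformly Lipschitz apart from jumps at finitely many fixed later times. If $X$ is independent of the examinations, one may take $\gamma=E|dX|$, and then \ref{B1} restricts $X$ only before and near $\tau_0$.

Equation \eqref{eq:normal} is the equation by which \cite{Sun2024} defines the function $\bar x$ in its covariance formula. That function is taken there to have bounded variation, so \ref{B2} holds whenever the covariance in \cite{Sun2024} is defined. For example, if $X$ is independent of the examinations and $\beta_0=0$, then $\bar x(t)=EX(t)$.

Define
\[
\cI=\PP\Big(\frac{uu^\top}{m_0}\Big),\qquad
\psi=\sum_{j=1}^J\Big(\frac{Y_j}{m_{0,j}}-1\Big)u_j,\qquad
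\Sigma=E\,\psi\psi^\top .
\]
In the notation of \cite{Sun2024}, $\cI=-\Omega$, and $\Sigma$ is the same matrix as there.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Suppose that \eqref{eq:model}, \ref{A1}--\ref{A6}, \ref{B1} and \ref{B2} hold. Then $\cI$ is positive definite and, for some constant $C$,
\[
\sqrt n(\hat\beta-\beta_0)=\cI^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_i+O_p(n^{-1/18}\log^Cn)
\ \to_d\ N(0,\cI^{-1}\Sigma\,\cI^{-1}).
\]
If $N$ is a Poisson process given $Z$, then $\Sigma=\cI$ and $\hat\beta$ is asymptotically efficient.
\end{theorem}

\begin{prop}[Neither added condition can be deleted]\label{prop:counter}
There are two Poisson models satisfying \eqref{eq:model} and \ref{A1}--\ref{A6} with the following properties.
\begin{enumerate}[label=(\roman*)]
\item In the first, \ref{B2} holds and $\hat\beta$ is inconsistent.
\item In the second, \ref{B1} holds and $\sqrt n(\hat\beta-\beta_0)$ is not bounded in probability.
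\end{enumerate}
Both can be chosen to satisfy (C1)--(C10) of \cite{Sun2024}, with (C7) read as finiteness and with either one of the two conflicting clauses removed.
\end{prop}

By part (ii), the existence of $\bar x$ does not follow from the other conditions, and no other definition of the covariance would save the printed theorem. In \cite{Sun2024}, existence is deduced from the Riesz representation theorem, applied in a space of functions of bounded variation that is not complete for the inner product used.

\section{Discussion and Concluding Remarks}\label{sec:disc}

The proof can use crude tools because it has room to spare. Up to logarithms, the fitted means converge at rate $n^{-1/3}$ and their derivatives in $\beta$ at rate $n^{-2/9}$. The product $n^{-5/9}$ is smaller than $n^{-1/2}$ by a power of $n$, so logarithmic losses do no harm. We neither need nor prove the strong consistency, the sharp rate for $\hat\Lambda$, or the results on variance estimation stated in \cite{Sun2024}.

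One question about the conditions remains open. The first counterexample concerns the behavior of $X$ before $\tau_0$, and we do not know whether the conditioning on examination times in \ref{B1} can always be omitted. It can be omitted if $\nu\ge c\,\Leb\times\mu_X$ for some $c>0$. The conditioning enters only through the averages in Lemma~\ref{lem:stab}, and these can then be taken under $\Leb\times\mu_X$.

\appendix

\section{Proofs of the Asymptotic Properties}\label{app:proof}

Throughout, $\rho=n^{-1/3}$, and $c$ and $C$ are positive constants that may change from line to line. We write $a\lesssim b$ if, for some $C$, the inequality $a\le C(\log n)^Cb$ holds with probability tending to one. In a statement that is uniform in $\theta$, one event serves for all $\theta$. The conditions give $J\le C$, $c\le m_0\le C$ and, with probability tending to one, $\max_iN_i(\tau)\le C\log n$.

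We use three standard facts. The first is Bernstein's inequality: if $|G|\le B$, the mean of $n$ independent copies of $G$ is within $(2xEG^2/n)^{1/2}+Bx/n$ of $EG$ with probability at least $1-2e^{-x}$. The second is integration by parts: for functions of bounded variation, with $\varphi$ left-continuous, $H$ right-continuous and $H(0)=0$,
\begin{equation}\label{eq:parts}
\int_{(0,t]}\varphi\,dH=\varphi(t)H(t)-\int_{[0,t)}H\,d\varphi .
\end{equation}
The third is Gronwall's inequality \cite[Appendix, Theorem~5.1]{EK1986}: if $\Phi\ge0$ is bounded, $\pi$ is a finite measure, and $\Phi(s)\le a+\int_{[0,s)}\Phi\,d\pi$ for $s\le t$, then $\Phi(t)\le ae^{\pi[0,t)}$.

\subsection{A uniform deviation bound}

\begin{lem}\label{lem:dev}
Fix a constant $C_0$, a bounded function $g$ of $(Z,j)$, and a multiplier $\xi$, depending on $j$ and the subject's data, with $|\xi|\le C_0(1+Y)$. Let $f_\theta+g$ be either $m_\theta$ or a fixed coordinate of $\dot m_\theta$. Then, uniformly over $\beta\in\cB$ and $\Lambda\in\cF$ with $\Lambda(\tau)\le C_0\log n$,
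\[
|(\Pn-\PP)\xi f_\theta|+|(\Pn-\PP)\xi f_\theta^2|\lesssim\rho\|f_\theta\|+\rho^2 .
\]
\end{lem}

\begin{proof}
We have $|f_\theta|\le C\log n$. We may also assume $|\xi|\le C\log n$. Indeed, by \ref{A6}, setting $\xi=0$ when $N(\tau)$ exceeds a large multiple of $\log n$ leaves the sample unchanged with probability tending to one, and changes the expectations by $O(1/n)$.

We first reduce to a fixed grid. Let $V$ be the measure $|dX|$ plus a unit mass at each $T_j$. Its total mass is at most $C$. Choose $0=z_0<\dots<z_M=\tau$ with $M\le Cn$ and $EV(z_{l-1},z_l)\le1/n$ for each open cell. By Bernstein's inequality, the sample means of $V(z_{l-1},z_l)$ are $\lesssim1/n$ uniformly in $l$. Form $\theta'$ from $\theta$ by moving the $\Lambda$-mass of each $(z_{l-1},z_l]$ to $z_l$, and moving $\beta$ to a fixed $1/n$-net of $\cB$ of size at most $Cn^p$. On the $l$th cell the integrand defining $f_\theta$ changes by at most $C\{V(z_{l-1},z_l)+1/n\}$. Hence $(\Pn+\PP)|f_\theta-f_{\theta'}|\lesssim1/n$ and $\|f_\theta-f_{\theta'}\|\lesssim n^{-1/2}$. So it suffices to treat $\theta$ with $\beta$ in the net and $\Lambda$ supported on the grid.

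For such a $\theta$, and for $U$ uniform on $[0,1)$, put
\[
\Lambda_U=\rho\lfloor\Lambda/\rho+U\rfloor,\qquad f_U=f_{(\beta,\Lambda_U)} .
\]
Each $\Lambda_U$ is a sum of at most $C\rho^{-1}\log n$ masses of size $\rho$ at grid points. The number of possible pairs $(\beta,\Lambda_U)$ is therefore at most $e^{x}$, where $x=C\rho^{-1}\log^2n=Cn\rho^2\log^2n$. Apply Bernstein's inequality at level $2x$ to $G=\sum_j\xi_jf_{U,j}^k$ for $k=1,2$, noting that $|G|\le C\log^3n$ and $EG^2\le C\|f_U\|^2\log^4n$. A union bound gives the assertion for all these pairs at once.

Finally, $E_U\Lambda_U=\Lambda$ and $|\Lambda_U-\Lambda|\le\rho$. By linearity and \eqref{eq:parts}, $E_Uf_U=f_\theta$ and $|f_U-f_\theta|\le C\rho$, so that $|E_Uf_U^2-f_\theta^2|\le C\rho^2$. Averaging the bound for $f_U$ over $U$ gives the bound for $f_\theta$.
\end{proof}

\subsection{Two deterministic lemmas}

For $\theta\in\cB\times\cF$ and a path $x$, put
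\[
F_\theta(t,x)=\int_{(0,t]}e^{\beta^\top x}d\Lambda-\int_{(0,t]}e^{\beta_0^\top x}d\Lambda_0 .
\]
Then $F_\theta(T_j,X)=\sum_{k\le j}(m_{\theta,k}-m_{0,k})$. Also, the first integral is nondecreasing in $t$ and the second is Lipschitz on $[\tau_0,\tau]$. Thus
\begin{equation}\label{eq:F}
\int F_\theta^2\,d\nu\le C\|m_\theta-m_0\|^2,\qquad
F_\theta(s,x)\le F_\theta(t,x)+C(t-s)\quad(\tau_0\le s\le t\le\tau).
\end{equation}

\begin{lem}\label{lem:id}
The matrix $\cI$ is positive definite. If $\theta_k\in\cB\times\cF$ and $\|m_{\theta_k}-m_0\|\to0$, then $\beta_k\to\beta_0$.
\end{lem}

\begin{proof}
By \ref{A4}, whatever holds $\nu$-almost everywhere holds $\Leb$-almost everywhere along almost every path. Also, suppose that $b^\top x$ agrees $\Leb$-almost everywhere with one fixed function, for almost every path $x$. By left-continuity and continuity at $\tau_0$, these functions $b^\top x$ coincide on all of $[\tau_0,\tau]$, so $b=0$ by \ref{A5}.

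If $b^\top\cI b=0$, then $\int_{(0,t]}b^\top(x-\bar x)e^{\beta_0^\top x}d\Lambda_0=0$ for $\nu$-almost all $(t,x)$. Differentiating along almost every path gives $b^\top x=b^\top\bar x$ almost everywhere on $[\tau_0,\tau]$. Hence $b=0$.

For the second claim, take any subsequence with $\beta_k\to\beta_*$. By \eqref{eq:F}, $F_{\theta_k}\to0$ $\nu$-almost everywhere along a further subsequence. For almost every $x$, the second inequality in \eqref{eq:F} makes this convergence locally uniform on $(\tau_0,\tau)$. So, for $\tau_0<s<t<\tau$, integration by parts gives
\[
\Lambda_k(t)-\Lambda_k(s)=\int_{(s,t]}e^{-\beta_k^\top x}dF_{\theta_k}+\int_{(s,t]}e^{(\beta_0-\beta_k)^\top x}d\Lambda_0
\ \longrightarrow\ \int_{(s,t]}e^{(\beta_0-\beta_*)^\top x}d\Lambda_0 .
\]
The left side does not depend on $x$. Hence $(\beta_0-\beta_*)^\top x$ is almost everywhere a fixed function, and $\beta_*=\beta_0$.
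\end{proof}

The next lemma uses monotonicity to turn an $L_2$ bound into a pointwise bound, a familiar step that also appears in \cite{WZ2007}.

\begin{lem}\label{lem:stab}
For all small $\epsilon>0$ and all $\theta\in\cB\times\cF$ with $\|m_\theta-m_0\|\le\epsilon$,
\[
\|\dot m_\theta-\dot m_0\|\le C(\epsilon^{2/3}+|\beta-\beta_0|).
\]
\end{lem}

\begin{proof}
Put $h=\epsilon^{2/3}$, $\eta=h+|\beta-\beta_0|$, $\delta=\Lambda-\Lambda_0$, $F=F_\theta$ and $w(s)=(s-\tau_0)^{-1/3}$. By \ref{B1}, $w\in L_2(\gamma)$. By \eqref{eq:parts},
\begin{equation}\label{eq:volterra}
\big|F(s,x)-e^{\beta^\top x(s)}\delta(s)\big|\le C\eta+C\int_{[0,s)}|\delta|\,|dx| .
\end{equation}
Restrict $\nu$ to a time window of length $l$ in $[\tau_0,\tau]$ and normalize it to a probability. Under this law the mean of $|F(t,x)|$ is at most $C\epsilon/\sqrt l$, by \eqref{eq:F} and \ref{A4}. The mean of $|dx|$ is at most $\gamma$, by \ref{B1}.

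Let $\tau_0<s\le\tau-h$ and $\Phi(s)=\int_{[0,s)}|\delta|\,d\gamma$. Combine \eqref{eq:volterra} with the second inequality in \eqref{eq:F}, and average over the window $[s,s+h]$ and then over the window $[(s-h)\vee\tau_0,s]$. Since $\epsilon/\sqrt h=h$, we get
\[
\delta(s)\le C\{\eta+\Phi(s)\},\qquad
-\delta(s)\le C\{\eta+\epsilon(s-\tau_0)^{-1/2}+\Phi(s)\}.
\]
Because $-\delta\le C$ and $\min(1,y)\le y^{2/3}$, the term $\epsilon(s-\tau_0)^{-1/2}$ may be replaced by $hw(s)$. Thus $|\delta|\le C(\eta w+\Phi)$ on $(\tau_0,\tau-h]$. Integrating against $\gamma$ and applying Gronwall's inequality gives $\Phi(\tau-h)\le C\eta$. Hence $|\delta|\le C\eta w$ on this interval.

Let $S=1+\int w\,|dX|$, so that $ES^2\le C$ by the Cauchy--Schwarz inequality. By \eqref{eq:volterra}, $|F(s,X)|\le C\eta\{w(s)+S\}$ for $\tau_0<s\le\tau-h$. For $\tau-h<s<T_j$, \eqref{eq:F} places $F(s,X)$ between $F(\tau-h,X)-Ch$ and $F(T_j,X)+Ch$. Hence \eqref{eq:parts} gives
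\[
\Big|\int_{(0,T_j]}X\,dF(\cdot,X)\Big|\le C|F(T_j,X)|+C\eta S .
\]
Since $\dot m_{\theta,j}-\dot m_{0,j}=\int_{I_j}X\,dF(\cdot,X)$, taking norms and using \eqref{eq:F} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\hat m=m_{\hat\theta}$, $b=\hat\beta-\beta_0$ and
\[
v=\hat m/m_0-1,\qquad r_0=Y/m_0-1,\qquad \hat r=Y/\hat m-1 .
\]
In the sample, $\hat m>0$ whenever $Y>0$, and we set $Y/\hat m=0$ when $Y=0$. By \eqref{eq:model}, $\PP r_0f=0$ for every bounded function $f$ of $(Z,j)$.

\medskip\noindent\underline{\textbf{Step 1.}} \emph{First-order conditions.}
The derivative of $\ell_n$ at $\hat\theta$ with respect to the jump at $t_k$ is $\Pn\{\hat r\,1_I(t_k)e^{\hat\beta^\top X(t_k)}\}$. It is nonpositive, and it is zero if $\hat\Lambda$ jumps at $t_k$. Therefore
\begin{equation}\label{eq:kkt}
\Pn\hat r\,m_{(\hat\beta,\Gamma)}\le0\ \ (\Gamma\in\cF_n),\qquad \Pn\hat r\,\hat m=0,\qquad \Pn\hat r\,\dot m_{\hat\theta}=0,
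\end{equation}
where the last equation is the score equation for $\beta$ and holds when $\hat\beta$ is interior to $\cB$.

Since the derivative vanishes at each jump of $\hat\Lambda$, each jump lies in a sampled interval $I$ with $\hat r\ge0$, and hence with $\hat\Lambda(I)\le C\hat m\le CY$. In a minimal cover of the jumps by such intervals, no point is covered three times. By \ref{A3} the cover has at most $2\tau/s_0$ members. So $\hat\Lambda(\tau)\le C\log n$ with probability tending to one, and Lemma~\ref{lem:dev} applies at $\hat\theta$.

\medskip\noindent\underline{\textbf{Step 2.}} \emph{Moving a measure to the examination times.}
Fix $\Gamma\in\cF$ with $d\Gamma\le C\,d\Lambda_0$. Define $\Gamma^\sharp\in\cF_n$ by moving the mass of each $(t_{k-1},t_k]$ to $t_k$, where $t_0=0$, and discarding the mass beyond $t_K$. Every sampled interval keeps its mass. Let $\Delta=C(\log n)/n$ with $C$ large. By \ref{A4} and a union bound, with probability tending to one every subinterval of $[\tau_0,\tau]$ of length $\Delta$ contains some $t_k$. Then, for all $\beta\in\cB$ and all sampled intervals,
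\[
|m_{(\beta,\Gamma^\sharp)}-m_{(\beta,\Gamma)}|\le C\int|dX|\big[t,(t\vee\tau_0)+\Delta\big)\,d\Lambda_0(t).
\]
By \ref{B1}, the right side has mean at most $C\gamma(\tau_0,\tau_0+\Delta)+C\Delta\le C\Delta^{2/3}$. Markov's inequality gives
\begin{equation}\label{eq:grid}
\sup_{\beta\in\cB}\Pn|m_{(\beta,\Gamma^\sharp)}-m_{(\beta,\Gamma)}|\lesssim\rho^2 .
\end{equation}

\medskip\noindent\underline{\textbf{Step 3.}} \emph{The fitted means.}
Both $m_0$ and $m_{(\beta_0,\Lambda_0^\sharp)}$ are at least $c$ in the sample, so \eqref{eq:grid} gives
\[
\ell_n(\theta_0)-\ell_n(\hat\theta)\le\ell_n(\theta_0)-\ell_n(\beta_0,\Lambda_0^\sharp)\lesssim\rho^2 .
\]
The left side equals $\Pn\{m_0v-Y\log(1+v)\}$. Since $v\le C\log n$, Taylor's formula gives $\log(1+v)\le v-cv^2/\log^2n$. With Lemma~\ref{lem:dev} this yields
\[
\Pn Yv^2\lesssim|\Pn r_0(\hat m-m_0)|+\rho^2\lesssim\rho\|v\|+\rho^2 .
\]
By Lemma~\ref{lem:dev} again, the last bound also holds for $\PP Yv^2=\PP m_0v^2\ge c\|v\|^2$. Therefore
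\begin{equation}\label{eq:ratefit}
\|\hat m-m_0\|\lesssim\rho,\qquad \Pn Yv^2\lesssim\rho^2 .
\end{equation}
Lemma~\ref{lem:id} now gives $b\to_p0$, so all of \eqref{eq:kkt} holds with probability tending to one.

\medskip\noindent\underline{\textbf{Step 4.}} \emph{The efficient score equation.}
Define the linearized residual $R=r_0-Yv/m_0$, and put $L(f)=\Pn Rf$. Direct calculation gives
\[
\hat r-R=(Y/\hat m)\,v^2\ge0 .
\]
Since $|\dot m_{\hat\theta}|\le C\hat m$, it follows from \eqref{eq:kkt} and \eqref{eq:ratefit} that
\begin{equation}\label{eq:lin}
L(m_{(\hat\beta,\Gamma)})\le0\ \ (\Gamma\in\cF_n),\qquad |L(\hat m)|+|L(\dot m_{\hat\theta})|\le C\,\Pn Yv^2\lesssim\rho^2 .
\end{equation}
For $f$ as in Lemma~\ref{lem:dev}, that lemma and the Cauchy--Schwarz inequality give
\[
|L(f)|\le|\Pn r_0f|+C(\Pn Yv^2)^{1/2}(\Pn Yf^2)^{1/2}\lesssim\rho\|f\|+\rho^2 .
\]
Apply this to $\hat m-m_0$, to the coordinates of $\dot m_{\hat\theta}-\dot m_0$, and to $m_{(\hat\beta,\Gamma)}-m_{(\beta_0,\Gamma)}$ with $\Gamma$ as in Step~2. By \eqref{eq:ratefit} and Lemma~\ref{lem:stab}, each has norm $\lesssim\rho^{2/3}+|b|$. Put $\kappa=\rho^{5/3}+\rho|b|$. Then \eqref{eq:lin} applied to $\Gamma^\sharp$, together with \eqref{eq:grid} and $\max|R|\lesssim1$, gives
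\[
|L(m_0)|\lesssim\kappa,\qquad |L(\dot m_0)|\lesssim\kappa,\qquad L(m_{(\beta_0,\Gamma)})\lesssim\kappa .
\]
The last bound is one-sided. Let $B=\sup|\bar x|$ and, for each coordinate $k$, use it with both measures $d\Gamma=(B\pm\bar x_k)\,d\Lambda_0$. For these, $m_{(\beta_0,\Gamma)}=Bm_0\pm(\dot m_0-u)_k$. The two signs together give $|L(\dot m_0-u)|\lesssim\kappa$, and so $|L(u)|\lesssim\kappa$.

Now $L(u)=\Pn r_0u-\Pn(Yvu/m_0)$. By Lemma~\ref{lem:dev} and \eqref{eq:ratefit}, $|\Pn(Yvu/m_0)-\PP vu|\lesssim\rho^2$. Hence
\begin{equation}\label{eq:eff}
|\Pn r_0u-\PP vu|\lesssim\rho^{5/3}+\rho|b| .
\end{equation}

\medskip\noindent\underline{\textbf{Step 5.}} \emph{Conclusion.}
Let $q(t)=\PP\{(u/m_0)1_I(t)e^{\beta_0^\top X(t)}\}$. By \eqref{eq:normal}, $q=0$ $\Lambda_0$-almost everywhere. The function $q$ is left-continuous, and it is constant on $(0,\tau_0]$. So by \ref{A1} it vanishes on all of $(0,\tau]$. Thus $\PP(u\,m_{(\beta_0,\Lambda)}/m_0)=0$ for every $\Lambda\in\cF$, and $\PP(u\dot m_0^\top/m_0)=\cI$. It follows that
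\[
\PP vu=\PP\{u(\hat m-m_{(\beta_0,\hat\Lambda)})/m_0\}.
\]
Since $|\hat m-m_{(\beta_0,\hat\Lambda)}-b^\top\dot m_{\hat\theta}|\le C|b|^2\hat m$, we obtain
\[
|\PP vu-\cI b|\le C|b|\,\|\dot m_{\hat\theta}-\dot m_0\|+C|b|^2\|\hat m\| .
\]
By \eqref{eq:ratefit}, \eqref{eq:eff} and Lemma~\ref{lem:stab}, with probability tending to one,
\[
\Big|\cI b-\frac1n\sum_{i=1}^n\psi_i\Big|\le C|b|^2+C(\log n)^C\big(\rho^{2/3}|b|+\rho^{5/3}\big).
\]
The $\psi_i$ have mean zero and finite variance, $\cI$ is invertible, $b\to_p0$, and $\rho^{5/3}=n^{-5/9}$. So $b=O_p(n^{-1/2})$. Substituting this on the right gives the stated expansion, and the central limit theorem gives the limit law.

In the Poisson case the $r_{0,j}$ are independent given $Z$, with variances $1/m_{0,j}$, so $\Sigma=\cI$. The score for $\beta$ is $\sum_jr_{0,j}\dot m_{0,j}$. For bounded $h$, the score for $\Lambda$ along $(1+sh)\,d\Lambda_0$ is $\sum_jr_{0,j}\int_{I_j}he^{\beta_0^\top X}d\Lambda_0$. Thus $\psi$ is the score for $\beta$ minus a vector of scores for $\Lambda$. It is orthogonal to every score for $\Lambda$ because $q=0$, and to every score for the law of $Z$ because $E(\psi\mid Z)=0$. So $\psi$ is the efficient score and $\cI$ is the efficient information. An estimator that is asymptotically linear with influence function $\cI^{-1}\psi$ is then asymptotically efficient \cite[Lemmas~25.23 and~25.25]{vdV1998}. \qed

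\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In both examples $p=J=1$, $\cB=[-1,1]$ and $[\tau_0,\tau]=[1,2]$. The examination time $T$ is uniform on $[1,2]$ with a fixed positive probability, and equals $2$ otherwise. Taking that probability equal to one makes $\mu$ absolutely continuous, and taking it smaller gives the atom. On $[1,2]$ the covariate is constant in time and takes two values, each with conditional probability at least $1/4$ given $T$. This gives \ref{A4}, \ref{A5} and (C10). The other conditions in \ref{A1}--\ref{A6} and in \cite{Sun2024} are immediate from the definitions below.

\subsection{A covariate that changes before the first examination}

Let $\zeta$ be Bernoulli$(1/2)$ and independent of $T$. Take $X(t)=\zeta1\{t>1/2\}$, $\Lambda_0(t)=t$ and $e^{\beta_0}=2$. Then $m_0=T$ if $\zeta=0$, and $m_0=2T-1/2$ if $\zeta=1$.

To check \ref{B2}, put $\alpha=\int_0^{1/2}\bar x$ and $H(t)=\int_{1/2}^t\bar x$, so that $u=\zeta(2T-1)-\alpha-2^\zeta H(T)$. Minimize $\PP(u^2/m_0)$ over each value $H(t)$, $1\le t\le2$, and then over $\alpha$. The resulting $H$ is smooth on $[1,2]$. So the minimum is attained by an $\bar x$ of bounded variation, and \eqref{eq:normal} is its first-order condition.

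Suppose that $\hat\beta$ were consistent. Here $\hat m=e^{\hat\beta\zeta}\hat\Lambda(T)$, and with probability tending to one \eqref{eq:kkt} would give
\[
e^{\hat\beta}\,\Pn\zeta\hat\Lambda(T)=\Pn\zeta Y,\qquad \Pn(1-\zeta)\hat\Lambda(T)=\Pn(1-\zeta)Y .
\]
The two averages involving $\hat\Lambda$ differ by at most $\hat\Lambda(2)\sup_t|\Pn(2\zeta-1)1\{T\ge t\}|$. This is $O_p(n^{-1/2}\log n)$ by Step~1 and Kolmogorov's maximal inequality. Hence $e^{\hat\beta}\to_pE(2T-1/2)/ET<2$, a contradiction.

\subsection{A design with no bounded least favorable direction}

Given signs $\omega_{kl}$ and $\sigma_k$, let $\phi_k(t)=\omega_{kl}\sin^2(2^k\pi t)$ on the $l$th open dyadic cell of length $2^{-k}$ in $[1,2]$, and let $\phi_k=0$ elsewhere. With $a_k=1/(10k^2)$, put
\[
\Lambda_0(t)=t+\sum_{k\ge1}a_k2^{-k}\phi_k(t),\qquad g(t)=\sum_{k\ge1}a_k\sigma_k\phi_k(t).
\]
Then $\Lambda_0$ has a continuous derivative with values in $[0.4,1.6]$, and $|g|\le1/2$. Let $X=\pm1$ be time-invariant with $E(X\mid T)=g(T)$. Let $N$ be a Poisson process with mean $\Lambda_0$, independent of $(T,X)$. Thus $\beta_0=0$, and \ref{B1} holds with $\gamma=0$. We suppose that $\hat\beta=O_p(n^{-1/2})$ for every choice of signs, and derive a contradiction. Functions of time under $\Pn$ are evaluated at $T$.

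Let $\tilde\Lambda$ maximize $\ell_n(0,\cdot)$ over $\cF_n$. It depends only on the pairs $(T_i,Y_i)$. The derivation of \eqref{eq:ratefit} uses neither \ref{B2} nor an interior $\beta_0$. Applied with $\cB=\{0\}$ and followed by Lemma~\ref{lem:dev}, it gives $\Pn(\tilde\Lambda-\Lambda_0)^2\lesssim\rho^2$. The max--min formula for isotonic Poisson regression \cite[Sections~1.4--1.5]{RWD1988} states that
\[
\hat\Lambda(t_k)=\max_{l\le k}\,\min_{l'\ge k}\ \frac{\sum_{i:\,t_l\le T_i\le t_{l'}}Y_i}{\sum_{i:\,t_l\le T_i\le t_{l'}}e^{\hat\beta X_i}},
\]
and the same formula with $0$ in place of $\hat\beta$ gives $\tilde\Lambda$. Hence $|\hat m-\tilde\Lambda(T)|\le C|\hat\beta|\tilde\Lambda(T)$. The score equation $\Pn X(Y-\hat m)=0$ then yields $\Pn X(Y-\tilde\Lambda)=O_p(n^{-1/2})$. Conditioning on the $(T_i,Y_i)$ shows that $\Pn(X-g)(Y-\tilde\Lambda)=O_p(n^{-1/2})$. Also $\Pn g(Y-\Lambda_0)=O_p(n^{-1/2})$. Therefore
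\[
D_n:=\Pn g(\Lambda_0-\tilde\Lambda)=O_p(n^{-1/2}).
\]

Now draw all the signs independently and uniformly. By dominated convergence, $\Pr(|D_n|>n^{-0.45})\to0$. Let $k\to\infty$ through even integers, with $n=2^{5k/2}$ and $h=2^{-k}=n^{-2/5}$. Changing the sign of $\sigma_k$ preserves the joint law of the signs and the $(T_i,Y_i)$, so
\[
\Pr\{a_k|\Pn\phi_k(\Lambda_0-\tilde\Lambda)|>n^{-0.45}\}\le2\Pr(|D_n|>n^{-0.45})\to0 .
\]
Put $\Lambda^-=\Lambda_0-a_kh\phi_k$ and $G=\tilde\Lambda-\Lambda^-$. Let $d_l=\Pn\{|\phi_k|\,G\,1(T\in\text{cell }l)\}$. Then
\[
\sum_l\omega_{kl}d_l=\Pn\phi_kG=a_kh\,\Pn\phi_k^2-\Pn\phi_k(\Lambda_0-\tilde\Lambda).
\]
With probability tending to one, $\Pn\phi_k^2$ is bounded away from zero and each cell contains at most $2nh$ examinations, so that $\sum_ld_l^2\le2h\,\Pn G^2$. Thus, for some $c>0$, the event
\[
\mathcal E=\Big\{\sum_l\omega_{kl}d_l\ge ca_kh,\quad \sum_ld_l^2\le hn^{-0.65}\Big\}
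\]
has probability tending to one.

Let $Q$ be the law of the signs and the $(T_i,Y_i)$ when the counts are generated from $\Lambda^-$ in place of $\Lambda_0$. Under $Q$, the signs $(\omega_{kl})_l$ are independent of $(d_l)_l$. Hoeffding's inequality gives $Q(\mathcal E)\le\exp(-c^2a_k^2n^{1/4}/2)$. The Kullback--Leibler divergence $\mathrm{KL}$ of the actual law from $Q$ is at most $Cna_k^2h^2=Ca_k^2n^{1/5}$. The data-processing inequality $\Pr(\mathcal E)\log\{1/Q(\mathcal E)\}\le\mathrm{KL}+\log2$ now gives $\Pr(\mathcal E)\to0$, a contradiction. \qed

\end{document}
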